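# THE PRICE OF CACHING QUESTION-DEPENDENT EVIDENCE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quotient-Set Evidence Fusion (QSEF) aims to give every class of interchangeable evidence the same base attention mass. The classes depend on the question, so it rescores all pairs of inputs whenever the question changes. We determine how much of this correction can be precomputed in the worst case. Evidence consists of cards with $d$ known fields over a fixed alphabet, and a question may read any subset of the fields. Each question selects one of $M$ cached weightings. For every $M$, we determine the optimal log-ratio between the heaviest and lightest class up to an additive $O(\log d)$. For binary fields and one weighting, the optimal ratio is $\Theta(\varphi^d/\sqrt d)$, where $\varphi$ is the golden ratio. A polynomial-time algorithm achieves $\varphi^d$. Meeting the hypothesis of QSEF's stability theorem, at any fixed error level, requires $2^{d-O(\log^2d)}$ weightings on some collection. The hard collections have exponentially many cards.

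## 1 INTRODUCTION

Two documents can be copies for one question and complementary for another. QSEF (Anonymous, 2026) therefore estimates each input's multiplicity after seeing the question and divides the input's attention weight by that estimate. Its stability theorem bounds the drift of the fused representation when the estimates have small relative error. The correction costs a quadratic number of pair scores per question.

When one collection serves many questions, it is natural to compute the weights in advance. A system could store one weighting, or store several and route each question to the best. The QSEF paper reports an ablation in which a question-blind relation estimator performs worse. That experiment concerns one trained estimator and leaves open what the best precomputed weights can do.

We answer this in the field-based model that QSEF uses for its controlled evidence cards. Throughout, the alphabet is fixed, field values are known, and guarantees are worst-case over collections and field subsets. There are three contributions.

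- **Weights for all questions at once.** Gaussian elimination produces one weighting with explicit upper and lower bounds on the mass of every class of every question. For binary fields, class masses differ by a factor of at most $\varphi^d\approx1.618^d$. Exact-copy deduplication can leave a factor of $2^{d-1}$.
- **The full trade-off.** For every number of cached weightings, we determine the optimal class-mass ratio up to a factor polynomial in $d$. The lower bound allows arbitrary weights, arbitrary routing and unlimited computation.
- **Sharp bounds for one weighting.** Here we determine the ratio up to a constant factor. For binary fields, we also show that the largest fraction of its ideal share that can be guaranteed to every class is $\Theta(\sqrt d\,(2/3)^d)$. The earlier guarantee, from congressional sampling, is $2^{-d}$.

## 2 RELATED WORK

**Redundancy correction.** QSEF bounds fusion drift in terms of class masses, using the sharp comparison between Hilbert distance and total variation (Cohen & Fausti, 2023). We ask which class masses are attainable with limited knowledge of the question. Clone-robust weights (Berriaud & Wattenhofer, 2026; Berriaud et al., 2026) share mass among points that are close in one fixed metric. Our weights must serve $2^d$ equivalence relations simultaneously.

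**Precomputed samples and projections.** The closest earlier work concerns database queries that group rows by a subset of columns. Congressional sampling (Acharya et al., 2000) gives each row the largest weight that any grouping requests and then normalizes. This guarantees every group a $2^{-d}$ fraction of its ideal share, over any alphabet. Babcock et al. (2003) and Agarwal et al. (2013) store several samples and select among them at query time. Cormode et al. (2021) bound the space needed to estimate statistics of column projections. They round queries to a precomputed family, and they build hard instances from constant-weight words and the words supported inside them. We use both ideas. Their resource is memory, whereas we retain all the data and restrict the weights. We know of no earlier matching bounds for our problem.

**Algebraic and entropy tools.** Our elimination procedure is that of Möller & Buchberger (1982), and pairing points with monomials goes back to Cerlienco & Mureddu (1995). What is new is the use of the pairing as a weighting. Dimension arguments for coordinate projections appear in Samei et al. (2014) and Moran & Rashtchian (2016). Inequality (14) below is a variant of one by Nie & Wang (2015). Constant-weight words are a standard example of points isolated by few coordinates (Cohen et al., 2008). Our routing argument is type covering (Berger, 1971). The lower bound borrows coordinatewise entropy coupling from Gilmer (2022) and Sawin (2022).

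## 3 METHOD

### 3.1 OVERVIEW AND TASK SETTING

Fix $a\ge2$, and put $b=a-1$ and $\Sigma=\{0,\dots,b\}$. Logarithms are natural unless a base is shown. Implicit constants may depend on $a$.

A *collection* is a nonempty set $X\subseteq\Sigma^d$ of cards. Literal copies need no separate treatment, because they can split their card's weight. A *question* is a set $S\subseteq[d]$ of fields. Two cards are equivalent for $S$ if they agree on $S$, and the equivalence classes in $X$ are the *$S$-classes*.

For $a=2$, read $x_j=1$ as "the card displays field $j$ of the source table". Equivalence is then the relation in Equation (7) of the QSEF paper, with cards that display no requested field counted as one class. Larger alphabets allow conflicting values.

A *weighting* is a map $w:X\to(0,\infty)$. Write $w(c)=\sum_{x\in c}w(x)$. Its *imbalance* on $S$ is

$$
\Omega(w,S)=\log\frac{\max_c w(c)}{\min_c w(c)},
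$$

where $c$ ranges over the $S$-classes. A *menu* is a set $W$ of weightings chosen after seeing $X$ but before seeing $S$. We study

$$
\Omega^*(d,M)=\max_X\ \inf_{|W|\le M}\ \max_S\ \min_{w\in W}\Omega(w,S).
$$

**Connection to fusion.** Suppose, as in QSEF's stability theorem, that equivalent cards share keys and values. An attention query then returns

$$
f_w=\frac{\sum_c w(c)e^{z_c}V_c}{\sum_c w(c)e^{z_c}},
$$

where $z_c$ is the relevance logit of class $c$ and $V_c$ is its value. Ideal QSEF has $w(c)=1$ for every class. The imbalance is the logit advantage that the lightest class needs just to match the heaviest.

For values of diameter at most one, the supremum distance from ideal fusion is $\tanh(\Omega/4)$. The upper bound follows from Lemmas 3 and 4 of the QSEF paper. To approach it, give the lightest class a logit advantage of $\Omega/2$ over the heaviest, place their values at distance one, and suppress all other classes.

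### 3.2 PIVOT WEIGHTS

For $y\in\Sigma^d$, let $\operatorname{supp}y$ be its set of nonzero coordinates and let $|y|=|\operatorname{supp}y|$. Given parameters $\theta\in(0,1]^d$, define a monomial and its priority:

$$
\chi_y(x)=\prod_{j\in\operatorname{supp}y}\mathbf 1[x_j=y_j],
\qquad
u(y)=\prod_{j\in\operatorname{supp}y}\theta_j.
$$

Process the words $y$ in decreasing priority, breaking ties in increasing lexicographic order. *Keep* $y$ if the vector $\chi_y|_X$ is outside the span of the earlier vectors. In that case, subtract a combination of earlier kept vectors so that it vanishes at all earlier pivots. Choose a card where the remainder is nonzero as the next *pivot*, and give that card weight $u(y)$.

The monomials span all functions on $X$, so every card becomes a pivot exactly once.

**Theorem 1 (Simultaneous class-mass bounds).** *For every collection $X$ and every $\theta\in(0,1]^d$, the pivot weights satisfy*

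$$
\prod_{j\in S}\theta_j\ \le\ w(c)\ \le\ \prod_{j\notin S}(1+b\theta_j) \tag{1}
$$

*for every question $S$ and every $S$-class $c$. They can be computed with a number of arithmetic operations polynomial in $a$, $d$ and $|X|$.*

Appendix A.1 gives the proof.

### 3.3 ROUTING QUESTIONS

Put $\ell_1(\theta)=\log(1/\theta)$ and $\ell_0(\theta)=\log(1+b\theta)$. Theorem 1 gives

$$
\Omega(w,S)\le L(\theta,S):=\sum_{j\in S}\ell_1(\theta_j)+\sum_{j\notin S}\ell_0(\theta_j). \tag{2}
$$

Thus $\theta_j$ acts as a prediction of whether the question reads field $j$, and the imbalance is at most the total prediction loss. We store pivot weights for a list of vectors $\theta$ and route each question to the vector of least loss. The list does not depend on the collection.

The two losses agree at $\theta=1/\gamma$, where

$$
\gamma=\frac{1+\sqrt{4a-3}}2,\qquad 1+\frac b\gamma=\gamma.
$$

A single weighting therefore achieves class-mass ratio at most $\gamma^d$. For binary fields, $\gamma=\varphi$.

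### 3.4 THE OPTIMAL TRADE-OFF

For $\beta>0$ and $\rho\ge0$, define

$$
\Psi(\beta)=-\log\min_{\pi\in[0,1]}\max_{\theta\in[0,1]}
\left[\pi\theta^\beta+\frac{1-\pi}{(1+b\theta)^\beta}\right],
\qquad
\Phi(\rho)=\sup_{\beta>0}\frac{\Psi(\beta)-\rho}{\beta}. \tag{3}
$$

**Theorem 2 (Optimal imbalance for every menu size).** *For each $a\ge2$ there is a constant $C_a$ such that, for all $d\ge2$ and $M\ge1$,*

$$
\left|\Omega^*(d,M)-d\,\Phi\!\left(\frac{\log M}{d}\right)\right|\le C_a\log d.
$$

*Menus of pivot weights attain the upper bound. For each $d$, one collection gives the lower bound for all $M$.*

*Proof sketch.* Random covering produces a list of parameter vectors for which every question has a small loss (2).

For the lower bound, take all words on $d-O(\log d)$ fields and append to each its number of nonzero entries. A question that reads this count and a set $S$ isolates every word supported inside $S$. It merges the words supported outside $S$ into at most $d$ classes.

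Some menu entry must serve many questions. We couple two random questions $S,S'$ served by this entry with a high-entropy word supported in $S'\setminus S$. Such words need weight because $S'$ isolates them, and their weights accumulate in a few classes of $S$. The resulting entropy bound matches the covering bound. Appendices A.2–A.5 give the full proof. □

## 4 ANALYSIS

We now examine the shape of the trade-off (Q1), its question-blind endpoint (Q2), the retention of rare evidence (Q3), and questions that read few fields (Q4).

### 4.1 Q1. How Much of the Question Must the Correction Know?

A menu of size $M$ uses $\log_2M$ of the question's $d$ bits. Appendix A.2 shows that $\Phi(0)=\log\gamma$ and that $\Phi(\rho)>0$ exactly when $\rho<\log2$. It also gives a closed form for part of the curve:

$$
\Phi\!\left(\log\frac2{1+\eta}+\eta\log\frac{2\eta}{1+\eta}\right)=\eta\log a,
\qquad 0<\eta\le\frac1{2a-1}. \tag{4}
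$$

Table 1: **The trade-off for binary fields.** Exponents are rounded and polynomial factors are omitted.

| Cached weightings | $1$ | $2^{0.252d}$ | $2^{0.420d}$ | $2^{0.617d}$ | $2^{0.929d}$ | $2^d$ |
|---|---|---|---|---|---|---|
| Optimal class-mass ratio | $2^{0.694d}$ | $2^{d/3}$ | $2^{d/5}$ | $2^{d/10}$ | $2^{d/100}$ | $1$ |

QSEF's Theorem 1 assumes that each estimated multiplicity has relative error at most $\epsilon<1$. Class masses then lie between $1/(1+\epsilon)$ and $1/(1-\epsilon)$. Meeting this condition can require almost the whole question.

**Corollary 3.** *Fix $a\ge2$ and $0\le\epsilon<1$. If $\Omega^*(d,M)\le\log\frac{1+\epsilon}{1-\epsilon}$, then $\log_2M\ge d-O_{a,\epsilon}(\log^2d)$.*

### 4.2 Q2. How Good Can Question-Blind Weights Be?

Equal weights on distinct cards can give ratio $a^{d-1}$. To see this, take all cards with first field $0$ and one card with first field $1$, and ask about the first field. Pivot weights reduce the worst case to at most $\gamma^d$. A covering linear program, of exponential size, gains a further factor of order $\sqrt d$, which is optimal.

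**Theorem 4 (One weighting).** *For fixed $a\ge2$,*

$$
e^{\Omega^*(d,1)}=\Theta\!\left(\gamma^d/\sqrt d\right).
$$

### 4.3 Q3. How Much Mass Can Every Class Retain?

One may care only that no class is neglected. Let $C_S$ be the number of $S$-classes, so that the ideal share of each is $1/C_S$. Write

$$
N(d,k)=\sum_{j=0}^k\binom djb^j.
$$

**Theorem 5 (Retention).** *Every collection has a probability distribution $\xi$ with $\xi(c)\ge1/N(d,|S|)$ for every $S$ and every $S$-class $c$. For $a=2$, the same distribution satisfies*

$$
\xi(c)\ge\frac{\kappa\sqrt d\,(2/3)^d}{C_S}
$$

*with an absolute constant $\kappa>0$. The latter guarantee is optimal up to the value of $\kappa$.*

### 4.4 Q4. What If Questions Read Few Fields?

The exponential lower bounds use questions that read a constant fraction of the fields. For narrow questions the price is polynomial.

**Proposition 6.** *If questions read at most $k\le d/2$ fields, the optimal worst-case class-mass ratio of one weighting lies between $\binom{d-k}{k}b^k$ and $N(d,k)$. For fixed $a$ and $k$, it is therefore $(1+o(1))(bd)^k/k!$ as $d\to\infty$.*

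Appendices A.6–A.8 prove the last three results.

## 5 CONCLUSION

For field-based evidence over a fixed alphabet, menus of pivot weights achieve the optimal worst-case imbalance up to an additive $O(\log d)$. Precomputation can improve exponentially on deduplication. It cannot meet QSEF's stability hypothesis on every collection without using nearly all the information in the question.

These results concern base weights, kept separate from relevance scores as in QSEF. They do not exclude a network that encodes multiplicities in its query–key scores, and they make no claim about accuracy on natural data.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been machine-checked.

## A PROOFS

We write $H$ for entropy, $H(p)$ for the entropy of a Bernoulli($p$) variable, and $\mathrm{kl}(p\|\pi)$ for relative entropy between Bernoulli laws. Sets of fields are identified with their indicator vectors.

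### A.1 PROOF OF THEOREM 1

Since $\mathbf 1[x_j=0]=1-\sum_{v\ne0}\mathbf 1[x_j=v]$, the monomials with $\operatorname{supp}y\subseteq S$ span all functions of the fields in $S$. In particular, exactly $n=|X|$ words are kept.

**Lemma 7 (Closure).** *Setting a nonzero coordinate of a kept word to zero gives a kept word.*

*Proof.* Write $\prec$ for the processing order. Let $y=y'+ve_j$, where $y'_j=0$ and $v\ne0$. Then $y'\prec y$.

Suppose $y'$ is not kept. On $X$, the monomial $\chi_{y'}$ is a combination of monomials $\chi_z$ with $z\prec y'$. Multiply this relation by $\mathbf 1[x_j=v]$. The left side becomes $\chi_y$. If $z_j\ne0$, the term $\chi_z$ becomes $0$ or stays $\chi_z$. If $z_j=0$, it becomes $\chi_{z+ve_j}$. In that case $z+ve_j\prec y$, because both priorities are multiplied by $\theta_j$ and the lexicographic comparison is unchanged. Hence $y$ is not kept. □

**Interpolation.** For $t>0$, put

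$$
U_t=\operatorname{span}\{\chi_y|_X:u(y)\ge t\},\qquad X_t=\{x\in X:w(x)\ge t\}.
$$

The reduced vectors of the kept words with priority at least $t$ form a basis of $U_t$. Their pivots are exactly the cards in $X_t$. Evaluating these vectors at their pivots gives a triangular matrix with nonzero diagonal. Thus restriction $U_t\to\mathbb R^{X_t}$ is bijective.

**Lower bound.** Let $c$ be an $S$-class and take $t=\prod_{j\in S}\theta_j$. The indicator of $c$ is a nonzero element of $U_t$. By injectivity, it is nonzero somewhere on $X_t$. Hence $w(c)\ge t$.

**Upper bound.** For any $t>0$, surjectivity gives $|c\cap X_t|\le\dim(U_t|_c)$. On $c$, each $\chi_y$ equals either $0$ or $\chi_{y'}$, where $y'$ is obtained by zeroing the coordinates in $S$. Since $u(y')\ge u(y)$,

$$
|c\cap X_t|\le\#\{y:\operatorname{supp}y\cap S=\emptyset,\ u(y)\ge t\}.
$$

Integrating over $t$ gives

$$
w(c)\le\sum_{\operatorname{supp}y\cap S=\emptyset}u(y)=\prod_{j\notin S}(1+b\theta_j).
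$$

**Computation.** Maintain a queue ordered by $\prec$, initially containing the zero word. Whenever a word is kept, insert its at most $bd$ extensions by one nonzero coordinate. By Lemma 7, every kept word enters the queue before its turn. There are at most $1+bdn$ independence tests, each using $O(n^2+nd)$ arithmetic operations. □

### A.2 PROPERTIES OF THE TRADE-OFF CURVE

For $p,p'\in[0,1]$, define

$$
G(p,p')=\inf_{0<\theta\le1}\big[(1-p)\ell_0(\theta)+p'\ell_1(\theta)\big],
\qquad g(p)=G(p,p).
$$

Put $\theta=e^{-r}$ and $\psi(z)=b/(e^z+b)$. The bracket equals $\int_0^rp'\,dz+\int_r^\infty(1-p)\psi(z)\,dz$. Since $\psi$ decreases,

$$
G(p,p')=\int_0^\infty\min\{p',(1-p)\psi(z)\}\,dz. \tag{5}
$$

In particular, $g$ is continuous.

The inner maximum in (3) equals one for $\pi\in\{0,1\}$ and is smaller than one otherwise. So $\Psi(\beta)>0$, and the minimizing $\pi$ lies in $(0,1)$. The Gibbs variational formula states that

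$$
\min_p\big[\mathrm{kl}(p\|\pi)+pA+(1-p)B\big]=-\log\big(\pi e^{-A}+(1-\pi)e^{-B}\big).
$$

Apply it with $A=\beta\ell_1(\theta)$ and $B=\beta\ell_0(\theta)$, and take the infimum over $\theta$. This yields

$$
\Psi(\beta)=\max_{0<\pi<1}\ \min_{0\le p\le1}\big[\mathrm{kl}(p\|\pi)+\beta g(p)\big]. \tag{6}
$$

**Lemma 8.** *The following hold.*

1. *$\Psi(\beta)\le\beta\log\gamma$, with equality for $\beta\le1/(2a-1)$.*
2. *$\Psi(\beta)\le\log(2-a^{-\beta})$, with equality for $\beta\ge1$.*
3. *$\Phi$ is nonnegative, nonincreasing and $(2a-1)$-Lipschitz, and $\Phi(0)=\log\gamma$.*
4. *Equation (4) holds, and $\Phi(\rho)>0$ exactly when $\rho<\log2$.*

*Proof.* At $\theta=1/\gamma$, the bracket in (3) equals $\gamma^{-\beta}$ for every $\pi$. Restricting $\theta$ to $\{0,1\}$ instead gives

$$
\min_\pi\max\{1-\pi,\ \pi+(1-\pi)a^{-\beta}\}=\frac1{2-a^{-\beta}}.
$$

These observations prove the two inequalities.

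For the equality cases, substitute $z=\theta^\beta$. The bracket becomes $\pi z+(1-\pi)y(z)$, where $y(z)=(1+bz^{1/\beta})^{-\beta}$. We have

$$
y'(z)=-b\,\theta^{1-\beta}(1+b\theta)^{-1-\beta},
$$

and the derivative of $|y'|$ with respect to $\theta$ has the sign of $1-\beta-2\beta b\theta$.

If $\beta\le1/(2a-1)$, then $y$ is concave on $[0,1]$. Choosing $\pi/(1-\pi)=-y'(\gamma^{-\beta})$ makes $z=\gamma^{-\beta}$ a maximizer, which proves part 1. If $\beta\ge1$, then $y$ is convex and the maximum occurs at an endpoint, which proves part 2.

The function $\Phi$ is a supremum of decreasing affine functions, so it is convex and nonincreasing. Letting $\beta\to\infty$ shows that it is nonnegative. Part 1 gives $\Phi(0)=\log\gamma$ and $\Phi(\rho)\ge\Phi(0)-(2a-1)\rho$. Convexity then gives the Lipschitz bound.

Finally, $\log(2-a^{-\beta})$ is concave in $\beta$. For $\eta$ as in (4), choose $\beta_\eta\ge1$ with $a^{-\beta_\eta}=2\eta/(1+\eta)$. The tangent at $\beta_\eta$ has slope $\eta\log a$, and its intercept is the argument of $\Phi$ in (4). By part 2, this tangent lies above $\Psi$ and touches it at $\beta_\eta$. This proves (4). The last assertion follows because $\sup_\beta\Psi(\beta)=\log2$. □

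### A.3 THE UPPER BOUND IN THEOREM 2

**Lemma 9 (Covering the questions).** *There is an absolute constant $c_0$ with the following property. For $d\ge2$ and $\rho\ge0$, there is a list of at most $d^{c_0}e^{\rho d}$ vectors in $(0,1]^d$ such that every $S$ has a listed vector $\theta$ with $L(\theta,S)\le d\Phi(\rho)+O(\log d)$.*

*Proof.* We treat each size $s=|S|$ separately, at a cost of a factor $d+1$. Put $\sigma=s/d$ and $\delta=\Phi(\rho)$.

**Step 1: choose four densities.** We claim that there are $p_1,\dots,p_4\in[0,1]$ and convex coefficients $\lambda_1,\dots,\lambda_4$ with

$$
\sum_i\lambda_ip_i=\sigma,\qquad
\sum_i\lambda_iH(p_i)\ge H(\sigma)-\rho,\qquad
\sum_i\lambda_ig(p_i)\le\delta. \tag{7}
$$

By Carathéodory's theorem, it suffices that the compact convex hull of the curve $(p,-H(p),g(p))$ meet the set

$$
\{\sigma\}\times(-\infty,\rho-H(\sigma)]\times(-\infty,\delta].
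$$

If it does not, strict separation gives $\zeta\in\mathbb R$ and $\alpha,\beta\ge0$ such that

$$
\min_p[\zeta p-\alpha H(p)+\beta g(p)]>\zeta\sigma+\alpha(\rho-H(\sigma))+\beta\delta.
$$

The inequality survives a small perturbation, so we may assume $\alpha,\beta>0$ and rescale to $\alpha=1$. For $\pi=1/(1+e^\zeta)$, we have $\mathrm{kl}(p\|\pi)=\zeta p-H(p)-\log(1-\pi)$. Therefore

$$
\min_p[\mathrm{kl}(p\|\pi)+\beta g(p)]>\mathrm{kl}(\sigma\|\pi)+\rho+\beta\delta\ge\Psi(\beta).
$$

This contradicts (6) and proves the claim.

**Step 2: choose parameters on four blocks.** Round the numbers $d\lambda_ip_i$ up or down to integers $s_i$ with sum $s$. Similarly, round $d\lambda_i(1-p_i)$ to integers $t_i$ with sum $d-s$. Choose $\vartheta_i\in[1/d,1]$ with

$$
p_i\ell_1(\vartheta_i)+(1-p_i)\ell_0(\vartheta_i)\le g(p_i)+b/d.
$$

This is possible because raising a parameter to $1/d$ decreases $\ell_1$ and increases $\ell_0$ by at most $b/d$.

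Partition $[d]$ uniformly at random into four labeled blocks of sizes $s_i+t_i$, and set $\theta_j=\vartheta_i$ on block $i$. Say that the partition *fits* $S$ if block $i$ contains exactly $s_i$ elements of $S$ for every $i$. In that case (7) gives

$$
L(\theta,S)\le d\delta+b+4\log d+4\log a.
$$

**Step 3: cover all sets.** A fixed $S$ of size $s$ is fitted with probability

$$
q=\binom ds^{-1}\prod_i\binom{s_i+t_i}{s_i}.
$$

For nonnegative integers with $x+y\le d$, Stirling's formula gives

$$
\log\binom{x+y}{x}=(x+y)\log(x+y)-x\log x-y\log y+O(\log d).
$$

On $[0,d]$, a bounded change in $x$ changes $x\log x$ by $O(\log d)$. Hence (7) implies $\log q\ge-\rho d-O(\log d)$, with an absolute constant.

Take $\lceil d/q\rceil$ independent partitions. A fixed $S$ is missed with probability at most $e^{-d}$. Since $2^de^{-d}<1$, some outcome fits every $S$ of size $s$. □

If $M\ge d^{c_0}$, apply Lemma 9 with $\rho=(\log M-c_0\log d)/d$ and use (2). Otherwise, use the single vector with all entries $1/\gamma$, whose loss is $d\Phi(0)$. In both cases the argument of $\Phi$ is within $c_0(\log d)/d$ of $(\log M)/d$. The Lipschitz bound in Lemma 8 completes the upper bound.

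### A.4 A COUPLING INEQUALITY

**Lemma 10 (Rearrangement).** *If $P,P'\in[0,1]$ are random variables with the same law and any joint distribution, then $\mathbb E\,G(P,P')\ge\mathbb E\,g(P)$.*

*Proof.* By (5),

$$
G(p,p')=\int_0^\infty\!\!\int_0^\infty\mathbf 1\big[p'>t,\ p<1-t/\psi(z)\big]\,dt\,dz.
$$

For any real $t$ and $t^*$, equality of the laws gives

$$
\Pr(P'>t,\ P<t^*)\ge\max\{0,\ \Pr(P<t^*)-\Pr(P\le t)\}=\Pr(t<P<t^*).
$$

Take $t^*=1-t/\psi(z)$ and integrate. □

For $w:\Sigma^m\to(0,\infty)$ and $S\subseteq[m]$, put

$$
w_{\rm in}(S)=\min_{\operatorname{supp}x\subseteq S}w(x),
\qquad
w_{\rm out}(S)=\sum_{\operatorname{supp}x\cap S=\emptyset}w(x).
$$

**Lemma 11 (Coupling inequality).** *Let $S$ have any law $\mu$ on subsets of $[m]$, and let $P_j=\Pr(S_j=1\mid S_{<j})$. For every positive $w$,*

$$
\mathbb E\log\frac{w_{\rm out}(S)}{w_{\rm in}(S)}\ge\sum_{j=1}^m\mathbb E\,g(P_j).
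$$

*Proof.* We construct a second set $S'$ with law $\mu$ and a word $Z$ supported in $S'\setminus S$.

**Step 1: the construction.** Draw $S$. Then generate $(Z_j,S'_j)$ for $j=1,\dots,m$, using fresh randomness at each step. Write $p=P_j$. Let $p'=P'_j$ be the conditional probability under $\mu$ that coordinate $j$ is one, given the prefix $S'_{<j}$. Set

$$
\tau=\min\left\{\frac ba,\ \frac{p'}{1-p}\right\},\qquad r=(1-p)\tau,
$$

with $\tau=0$ if $p=1$. Then $r\le p'$ and $r<1$.

- If $S_j=1$, set $Z_j=0$. If $S_j=0$, let $Z_j$ be a uniform nonzero symbol with probability $\tau$, and zero otherwise.
- If $Z_j\ne0$, set $S'_j=1$. If $Z_j=0$, set $S'_j=1$ with probability $(p'-r)/(1-r)$.

By construction, $\operatorname{supp}Z\subseteq S'\setminus S$.

**Step 2: the law of $S'$.** Let $\mathcal G_j$ be the history $(S_{<j},S'_{<j},Z_{<j})$. Its last two components depend only on $S_{<j}$ and on randomness independent of $S$. Thus $\Pr(S_j=1\mid\mathcal G_j)=p$. It follows that

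$$
\Pr(Z_j\ne0\mid\mathcal G_j)=r,\qquad \Pr(S'_j=1\mid\mathcal G_j)=p'.
$$

By induction, the construction is well defined and $S'$ has law $\mu$. In particular, $P'_j$ and $P_j$ have the same law.

**Step 3: the entropy of $Z$.** Put $h(\tau)=H(\tau)+\tau\log b$. We claim that

$$
(1-p)h(\tau)\ge G(p,p'). \tag{8}
$$

If $p=1$ or $p'=0$, the right side is zero by (5). Otherwise take $\theta=\tau/(b(1-\tau))\in(0,1]$. Direct substitution gives $h(\tau)=\ell_0(\theta)+\tau\ell_1(\theta)$. Either $(1-p)\tau=p'$, or $\tau=b/a$ and $\ell_1(\theta)=0$. In both cases

$$
(1-p)h(\tau)=(1-p)\ell_0(\theta)+p'\ell_1(\theta),
$$

which proves (8).

Given all of $S$ and $\mathcal G_j$, the entropy of $Z_j$ is $\mathbf 1[S_j=0]\,h(\tau)$. The chain rule, (8) and Lemma 10 now give

$$
H(Z\mid S)\ge\sum_jH(Z_j\mid S,\mathcal G_j)\ge\sum_j\mathbb E\,G(P_j,P'_j)\ge\sum_j\mathbb E\,g(P_j). \tag{9}
$$

**Step 4: cancel the weights.** Given $S$, the word $Z$ ranges over terms of the sum $w_{\rm out}(S)$. Jensen's inequality, applied conditionally on $S$, gives

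$$
\mathbb E\log w_{\rm out}(S)\ge H(Z\mid S)+\mathbb E\log w(Z).
$$

Since $\operatorname{supp}Z\subseteq S'$ and $S'$ has the law of $S$,

$$
\mathbb E\log w(Z)\ge\mathbb E\log w_{\rm in}(S')=\mathbb E\log w_{\rm in}(S).
$$

Combining these inequalities with (9) proves the lemma. □

### A.5 THE LOWER BOUND IN THEOREM 2 AND COROLLARY 3

Put $m=d-\lceil\log_a(d+1)\rceil$. We may assume $m\ge1$, since bounded values of $d$ are absorbed by $C_a$. Let $T$ be the last $d-m$ fields. For each $x\in\Sigma^m$, form a card by writing $|x|+1$ in base $a$ in the fields $T$. This is possible because $m+1\le d<a^{d-m}$. Identify the card with $x$.

Consider a question $S\cup T$ with $S\subseteq[m]$. Every card has a nonzero entry among its fields. If $\operatorname{supp}x\subseteq S$, then $x$ is alone in its class: a word that agrees with $x$ on $S$ and has the same number of nonzero entries equals $x$. The words supported outside $S$ form at most $m+1$ classes. Consequently, every weighting satisfies

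$$
\log\frac{w_{\rm out}(S)}{w_{\rm in}(S)}\le\Omega(w,S\cup T)+\log(m+1). \tag{10}
$$

Suppose a menu of size at most $M$ has worst-case imbalance $\Omega$. Fix $\beta>0$ and choose $\pi$ attaining the maximum in (6). Under the product Bernoulli($\pi$) law on subsets of $[m]$, some menu entry $w$ satisfies $\Omega(w,S\cup T)\le\Omega$ on an event of probability at least $1/M$.

Let $\mu$ be the product law conditioned on this event. Its relative entropy from the product law is at most $\log M$. By the chain rule,

$$
\sum_j\mathbb E\,\mathrm{kl}(P_j\|\pi)\le\log M. \tag{11}
$$

Lemma 11 and (10) give

$$
\sum_j\mathbb E\,g(P_j)\le\Omega+\log(m+1). \tag{12}
$$

Add $\beta$ times (12) to (11) and apply (6):

$$
\log M+\beta\big(\Omega+\log(m+1)\big)\ge m\Psi(\beta). \tag{13}
$$

Since $\Psi(\beta)/\beta\le\log\gamma$, this implies

$$
\Omega\ge\frac{d\Psi(\beta)-\log M}{\beta}-(d-m)\log\gamma-\log(m+1).
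$$

Taking the supremum over $\beta$ completes the proof of Theorem 2.

For Corollary 3, let $d\ge a$ and take $\beta=\log_ad$ in (13). Lemma 8 gives $m\Psi(\beta)=m\log(2-1/d)=d\log2-O(\log d)$. The term $\beta(\Omega+\log(m+1))$ is $O_{a,\epsilon}(\log^2d)$. □

### A.6 ONE DISTRIBUTION FOR ALL DEGREES

For $Y\subseteq\Sigma^m$, say that a function on $Y$ has *degree at most $k$* if it is a combination of the $\chi_y$ with $|y|\le k$. Let $h_Y(k)$ be the dimension of this space, with $h_\emptyset(k)=0$. We first show that

$$
\frac{h_Y(k+1)}{N(m,k+1)}\le\frac{h_Y(k)}{N(m,k)}. \tag{14}
$$

Run the elimination on $Y$ with every $\theta_j=1/2$, so that words are processed in increasing $|y|$. Then $h_Y(k)$ counts the kept words with $|y|\le k$. Let $\alpha_j$ be the fraction of words with $|y|=j$ that are kept.

Zeroing a uniformly chosen nonzero coordinate of a uniform word with $|y|=j$ gives a uniform word with $|y|=j-1$. Lemma 7 therefore implies $\alpha_j\le\alpha_{j-1}$. The ratio $h_Y(k)/N(m,k)$ is a running weighted average of this nonincreasing sequence, which proves (14).

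**Lemma 12.** *Every nonempty $Y\subseteq\Sigma^m$ has a probability distribution $\xi$ such that $\xi(c)\ge1/N(m,k)$ whenever $c\subseteq Y$ is nonempty and its indicator has degree at most $k$ on $Y$.*

*Proof.* It suffices to consider $k\le m$. Minimize total mass over nonnegative measures satisfying these constraints. We show that the optimum is at most one; the optimizer can then be scaled up to a probability distribution.

The dual linear program has a rational optimum. After clearing denominators, it suffices to prove the following. If $(c_i,k_i)$ is a list of pairs as in the lemma, with repetitions allowed, and each point belongs to at most $J$ of the listed sets, then

$$
\sum_i\frac1{N(m,k_i)}\le J. \tag{15}
$$

Process the list in nondecreasing $k_i$ and distribute it among $J$ groups. For the current set, choose any point in it. At most $J-1$ earlier sets contain this point, so some group has no set containing it. Put the current set in that group.

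Now fix one group and renumber its pairs in order. Put $Y_0=Y$ and $Y_i=Y_{i-1}\setminus c_i$. The indicator of $c_i$ has degree at most $k_i$, is nonzero on $Y_{i-1}$, and vanishes on $Y_i$. Thus

$$
h_{Y_i}(k_i)\le h_{Y_{i-1}}(k_i)-1.
$$

Set $r_0=1$ and $r_i=h_{Y_i}(k_i)/N(m,k_i)$. By (14), and by $h_Y(k_1)\le N(m,k_1)$ for the first step,

$$
r_i\le r_{i-1}-\frac1{N(m,k_i)}.
$$

All $r_i$ are nonnegative, so the group contributes at most one to (15). Summing over the groups finishes the proof. □

We also need a binomial estimate. For fixed $0<\lambda<1$, uniformly in $m$ and $k$,

$$
\lambda^kN(m,k)=\sum_{j\le k}\lambda^{k-j}\binom mj(b\lambda)^j
=O\!\left(\frac{(1+b\lambda)^m}{\sqrt{m+1}}\right). \tag{16}
$$

Indeed, $\binom mj(b\lambda)^j/(1+b\lambda)^m$ is a point probability of a binomial law with fixed success probability in $(0,1)$. It is therefore $O((m+1)^{-1/2})$, and the remaining sum is geometric.

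Below we allow some cards to have zero weight. This does not change the infimum defining the optimal imbalance: every class will have positive mass, and we may add an arbitrarily small weight to every card.

### A.7 PROOFS OF THEOREM 4 AND PROPOSITION 6

**Lower bounds.** For $k\le d/2$, take $X=\{x:|x|=k\}$. Given $w$, choose a lightest card $x$ and put $S=\operatorname{supp}x$. Then $\{x\}$ is an $S$-class. The $\binom{d-k}{k}b^k$ cards supported outside $S$ also form an $S$-class, and each weighs at least $w(x)$. Hence

$$
e^{\Omega(w,S)}\ge\binom{d-k}{k}b^k
=\gamma^d\Pr\big[\mathrm{Bin}(d-k,1-1/\gamma)=k\big]. \tag{17}
$$

The equality uses $1-1/\gamma=b/\gamma^2$. This proves the lower bound in Proposition 6.

For Theorem 4, take $k=\lfloor d(\gamma-1)/(2\gamma-1)\rfloor\le d/2$. This is within a constant of the mean of the binomial variable. By Stirling's formula, the probability in (17) is $\Theta(d^{-1/2})$.

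**Upper bound in Proposition 6.** The indicator of an $S$-class has degree at most $|S|$. Lemma 12 therefore puts every class mass in $[1/N(d,k),1]$ when $|S|\le k$.

**Upper bound in Theorem 4.** Let $u_0\ge\dots\ge u_d>0$. Choose $w\ge0$ of minimum total mass subject to $w(c)\ge u_{|S|}$ for all questions $S$ and all $S$-classes $c$. We claim that, when $|S|=s$,

$$
w(c)\le B_s:=\max_{0\le k\le d}u_kN(d-s,k). \tag{18}
$$

Regard $c$ as a collection on the $d-s$ fields outside $S$, and let $\xi$ be its distribution from Lemma 12. Replace $w$ on $c$ by $B_s\xi$. Constraints for classes disjoint from $c$ are unaffected. If an $S'$-class $c'$ meets $c$, then $c'\cap c$ is an $(S'\setminus S)$-class of $c$. With $k=|S'\setminus S|$, its new mass is at least

$$
\frac{B_s}{N(d-s,k)}\ge u_k\ge u_{|S'|}.
$$

The replacement is feasible, so minimality proves (18).

We have $\gamma\le a<\gamma^2$. Fix $\alpha\in(0,1)$ with $\gamma^{1+\alpha}>a$, put $K=\lceil\alpha d\rceil$, and choose $u_k=\gamma^{-\min(k,K)}$. Use (16) with $\lambda=1/\gamma$ for $k\le K$, and use $N(d-s,k)\le a^{d-s}$ for $k>K$. This gives

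$$
B_s\le O\!\left(\frac{\gamma^{d-s}}{\sqrt{d-s+1}}\right)+\gamma^{-K}a^{d-s}.
$$

For $s\le K$, it follows that

$$
\frac{B_s}{u_s}\le O\!\left(\frac{\gamma^d}{\sqrt{(1-\alpha)d}}\right)+\gamma^d\left(\frac a{\gamma^{1+\alpha}}\right)^d
=O\!\left(\frac{\gamma^d}{\sqrt d}\right).
$$

For $s>K$, we have $B_s\le B_K$ and $u_s=u_K$, so the same bound holds. Every $S$-class has mass in $[u_s,B_s]$, which completes the proof. □

### A.8 PROOF OF THEOREM 5

Take $\xi$ from Lemma 12. The first assertion holds because an $S$-class has an indicator of degree at most $|S|$.

Now let $a=2$. Run the elimination on the projection of $X$ onto $S$, which has $C_S$ points. Exactly $C_S$ words are kept, and their monomials span all functions on the projection. By Lemma 7, each kept word satisfies $2^{|y|}\le C_S$. Thus the indicator of every $S$-class has degree at most $k=\lfloor\log_2C_S\rfloor$ on $X$. Lemma 12 and (16), with $\lambda=1/2$, give

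$$
C_S\,\xi(c)\ge\frac{2^k}{N(d,k)}\ge\kappa\sqrt d\,(2/3)^d.
$$

For optimality, take all binary cards with exactly $k=\lfloor d/3\rfloor$ ones. Under any distribution $\xi$, some card $x$ has mass at most $1/\binom dk$. For $S=\operatorname{supp}x$, this card is alone in its class and $C_S\le2^k$. By Stirling's formula,

$$
C_S\,\xi(\{x\})\le\frac{2^k}{\binom dk}=O\big(\sqrt d\,(2/3)^d\big).\qquad\square
$$
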